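# Attainable Accuracy of Hybrid Steepest-Descent and Other Linear-Span Methods under Inexact Computation in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping on a real Banach space $X$, with a fixed point within distance $D$ of the starting point. If $X$ is $p$-uniformly smooth and $q$-uniformly convex, put $\gamma=1/p-1/q$; for an arbitrary $X$, put $\gamma=1$. When every value of $T$ is computed with error at most $\delta\le D/2$, a nested hybrid steepest-descent algorithm finds $v$ with $\|v-Tv\|=O(\delta\log^\gamma(D/\delta))$. When the error at $x$ is at most $\sigma\|x-Tx\|$, with $\sigma$ small and $\gamma>0$, it reaches $O(D\exp(-c\sigma^{-1/\gamma}))$. In each of these classes with $\gamma>0$, we construct a space where no linear-span method improves either bound beyond its constants, however long it runs. The nested algorithm has quasi-polynomial cost. For absolute errors, a simpler algorithm attains the order $D/n+\delta\log(D/\delta)$ after $n$ evaluations in every Banach space, without knowing $D$ or $\delta$. We apply the results to variational inequalities and to roughly contractive mappings.

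**Key Words:** Hybrid steepest-descent methods, variable parameters, inexact computation, nonexpansive mappings, uniform smoothness and convexity, lower bounds.

## 1. Introduction

Let $X$ be a real Banach space, and let $T:X\to X$ be nonexpansive with nonempty fixed-point set $\mathrm{Fix}(T)$. When $X$ is a Hilbert space and $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, the variational inequality

$$u^*\in \mathrm{Fix}(T),\qquad \langle F(u^*),v-u^*\rangle\ge0\quad\forall v\in \mathrm{Fix}(T),$$

can be solved by Yamada's hybrid steepest-descent method (Ref. 1),

$$u_{n+1}=Tu_n-\lambda_{n+1}\mu F(Tu_n).\tag{1}$$

The choice $\mu F=I-a$ gives Halpern's iteration. Xu and Kim (Ref. 2) modified the conditions on $\{\lambda_n\}$. Zeng, Wong and Yao (Ref. 3) let $\mu$ vary in order to allow for inexact computation, and replaced the requirement $\lambda_n\to0$ by a condition on the iterates. Their perturbation changes only the length of the step. The mapping $T$ remains exact.

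We ask how accurately the constraint $u=Tu$ can be met when $T$ itself is inexact and the errors do not die out. An evaluation at $x$ returns a vector $\tilde Tx$ with

$$\|\tilde Tx-Tx\|\le\delta+\sigma\|x-Tx\|.\tag{E}$$

The errors are otherwise arbitrary and may change from call to call. Throughout, $u_0$ is the starting point, and some fixed point of $T$ lies within distance $D$ of it.

For errors of constant size $\delta$ on a domain of diameter $D$, the estimates of Bravo, Cominetti and Pavez-Signé (Ref. 4) for the Krasnosel'skii–Mann iteration give a residual of order $\sqrt{D\delta}$. For strongly monotone equations in Euclidean space, Vasin et al. (Ref. 5) showed that the forward step tolerates relative errors below $\eta/\kappa$, and that the extragradient method tolerates relative errors of order $\sqrt{\eta/\kappa}$. Vasin and Gasnikov (Ref. 6) proved that relative errors slow down gradient methods for convex minimization. We do not know of an earlier determination of the best attainable residual in Banach spaces.

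Let $1<p\le2\le q<\infty$. We say that $X$ is *of class $(p,q)$* if it is $p$-uniformly smooth and $q$-uniformly convex, that is, if its moduli of smoothness and convexity are of power type $p$ and $q$. Every Banach space is said to be of class $(1,\infty)$. Put

$$\gamma=1/p-1/q.$$

Thus $\gamma=0$ for Hilbert spaces, and $\gamma=|1/r-1/2|$ for $L^r$ with $1<r<\infty$.

A *linear-span method* chooses each evaluation point, and its output, in the linear span of $u_0$ and the values returned so far. Its coefficients may be chosen in any manner, and its memory is unlimited. The Mann, Ishikawa, Halpern, inertial and Anderson iterations are of this kind. We prove the following.

**(A)** In a space of class $(p,q)$, a linear-span method reaches the residual $O(\delta\log^\gamma(D/\delta))$ under absolute errors $\delta\le D/2$. If $\gamma>0$, it reaches $O(D\exp(-c\sigma^{-1/\gamma}))$ under small relative errors $\sigma$ (Theorem 3.2 and Corollary 3.1).

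**(B)** Each class with $\gamma>0$ contains a space in which both bounds are optimal among linear-span methods, up to the constants (Theorem 4.1 and Corollary 4.1). In particular, in some uniformly convex and uniformly smooth space, every fixed $\sigma>0$ prevents all such methods from converging for a suitable contraction.

**(C)** In every Banach space, $n$ evaluations with absolute errors suffice for the residual $O(D/n+\delta\log(2+D/\delta))$ (Theorem 3.1).

The exponent has a simple source. There are $m\approx\log(D/\delta)$ relevant scales. Errors of equal size on all scales can add up to as little as $m^{1/q}$ times that size, while the residuals they cause can add up to $m^{1/p}$ times that size.

The lower bounds concern the spaces that we construct, and we do not claim them for $L^r$. Some restriction on the methods is necessary, since in a separable space a search through a dense sequence eventually reaches the residual $O(\delta)$. We have not optimized the cost of the method in (A).

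The algorithm in (C) adapts to Banach spaces the idea of geometrically increasing regularization, due to Allen-Zhu (Ref. 7) and used for minimax problems by Chen and Luo (Ref. 8). Stages of Halpern's iteration with constant steps also appear in Diakonikolas (Ref. 9). The main contributions are (A) and (B). Their proofs use Pisier's martingale inequalities, a mapping of Lin and Sternfeld, and Calderón's product of lattices.

## 2. Preliminaries

For $j\ge0$ and $a\in X$, let $z_j(a)$ be the fixed point of $x\mapsto2^{-j}a+(1-2^{-j})Tx$, and put $r_j(a)=\|z_j(a)-Tz_j(a)\|$. We need some standard properties of resolvents.

**Lemma 2.1.** The function $r_j$ is $2^{1-j}$-Lipschitzian and vanishes on $\mathrm{Fix}(T)$. Moreover,

$$\|a-z_j(a)\|\le2^jr_j(a),\qquad r_j(a)\le\|a-Ta\|=r_0(a).$$

*Proof.* With $z=z_j(a)$, we have $z-Tz=2^{-j}(a-Tz)$ and $a-z=(1-2^{-j})(a-Tz)$. The defining equation shows that $z_j$ is nonexpansive and fixes $\mathrm{Fix}(T)$. This gives everything but the last inequality, which follows from $\|a-Tz\|\le\|a-Ta\|+\|a-z\|$. □

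For an $X$-valued function on a finite probability space, write $\|f\|_s=(\mathbb E\|f\|^s)^{1/s}$.

**Lemma 2.2** (Pisier; see Ref. 10, Chapter 10).

(i) If $X$ is $p$-uniformly smooth, then for every conditional expectation $\mathbb E'$,
$$\|f\|_p^p\le\|\mathbb E'f\|_p^p+C\|f-\mathbb E'f\|_p^p.$$
Hence $\|\sum d_j\|_p^p\le C\sum\|d_j\|_p^p$ for martingale differences $d_j$.

(ii) If $X$ is $q$-uniformly convex and $1<s<\infty$, then every martingale with differences $d_j$ and final value $f$ satisfies
$$\Big\|\Big(\sum\|d_j\|^q\Big)^{1/q}\Big\|_s\le C\|f\|_s.$$

The constants depend only on the exponents and the moduli of $X$.

**Lemma 2.3** (Ref. 11). Let $|\cdot|$ be the norm of $\ell^2$. There are $L\ge1$, $c_0>0$ and an $L$-Lipschitzian mapping $\Phi:\ell^2\to\ell^2$ such that $|\Phi(u)|\le1$ and $|u-\Phi(u)|\ge c_0$ for all $u$.

Lin and Sternfeld give such a self-mapping of the closed unit ball. Composing it with the metric projection onto the ball gives the stated form.

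**Lemma 2.4** (Figiel; see Ref. 12, Theorem 1.f.1). Let $1<p\le2\le q<\infty$. A Banach lattice that is $p$-convex and $q$-concave, both with constant $1$, is of class $(p,q)$.

## 3. Hybrid Steepest-Descent Algorithms with Inexact Evaluations

Both algorithms consist of steps of the form (1) with $\mu F=I-a$. They form only convex combinations, and they do not use $D$, $\delta$ or $\sigma$. In the first, the step sizes increase.

**Algorithm 3.1. Restarted Algorithm (I).** Fix $m\ge1$ and put $a_m=u_0$. For $j=m,\dots,1$, start at $a_j$ and perform $(m-j+2)2^j$ steps

$$x\leftarrow\tilde Tx-2^{-j}(\tilde Tx-a_j).$$

Call the last point $a_{j-1}$. The output is $a_0$.

**Theorem 3.1.** Let $X$ be any Banach space, and assume (E) with $\sigma=0$. Algorithm (I) uses at most $6\cdot2^m$ evaluations, and

$$\|a_0-Ta_0\|\le6\cdot2^{-m}D+11m\delta.\tag{2}$$

Suppose that it is run for $m=1,2,\dots$, and that the output $v$ with the least computed residual $\|v-\tilde Tv\|$ is kept. Then, for $\delta>0$, after $n\ge26$ evaluations,

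$$\|v-Tv\|\le C\big(D/n+\delta\log(2+D/\delta)\big),\tag{3}$$

where $C$ is an absolute constant.

**Remark 3.1.** The term $D/n$ is unavoidable even for exact evaluations in Hilbert space (Ref. 13). Together with Corollary 4.1, this shows that for $\delta\le D/2$ the bound (3) is the minimax order for linear-span methods over all Banach spaces.

*Proof of Theorem 3.1.* The number of evaluations is at most $2^m\sum_{i\ge0}(i+2)2^{-i}=6\cdot2^m$.

Put $\rho_j=r_j(a_j)$. A step of stage $j$ multiplies the distance to $z_j(a_j)$ by at most $1-2^{-j}$ and adds at most $\delta$. By Lemma 2.1,

$$\|a_{j-1}-z_j(a_j)\|\le2^j\big(e^{-(m-j+2)}\rho_j+\delta\big).$$

The same lemma gives $r_{j-1}(z_j(a_j))\le\rho_j$. Since $r_{j-1}$ is $2^{2-j}$-Lipschitzian,

$$\rho_{j-1}\le(1+4e^{-(m-j+2)})\rho_j+4\delta.$$

The product of these factors is less than $e$, and $\rho_m\le2^{1-m}D$. This proves (2).

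After $n$ evaluations, every run with $13\cdot2^m\le n$ has been completed and tested. Selection by the computed residual loses at most $2\delta$. Minimizing (2) over these $m$ gives (3). □

The second algorithm keeps a constant step and works on all scales at once, so that the errors must be shared among the scales.

**Algorithm 3.2. Nested Algorithm (II).** Fix $m,M\ge1$. The procedure $P_0(a)$ returns $\tilde Ta$. The procedure $P_{j+1}(a)$ puts $y_1=a$, computes

$$v_k=P_j(y_k),\qquad y_{k+1}=v_k-\tfrac12(v_k-a),\qquad k=1,\dots,M,$$

and returns $(v_1+\dots+v_M)/M$. Run $P_m(u_0)$. The output is the evaluation point $v$ with the least computed residual $\|v-\tilde Tv\|$.

**Theorem 3.2.** Let $X$ be of class $(p,q)$, and assume (E). Put $s=p$ if $p>1$ and $s=2$ otherwise, and let $M=\lceil16^{ms/(s-1)}\rceil$. There are $c,C>0$, depending only on $p$, $q$ and the moduli of $X$, such that if $\sigma m^\gamma\le c$, then Algorithm (II) gives

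$$\|v-Tv\|\le C(2^{-m}D+m^\gamma\delta).$$

It uses $M^m=2^{O(m^2)}$ evaluations.

*Proof.* After a translation, we may assume that $T0=0$ and $\|u_0\|\le D$.

Fix one execution of the algorithm, and label its evaluations by the loop indices $(k_m,\dots,k_1)\in\{1,\dots,M\}^m$. Give this set the uniform probability. Let $\mathcal F_j$ be generated by $k_m,\dots,k_{j+1}$, with conditional expectation $\mathbb E_j$. Let $b_j$ and $w_j$ be the input and output of the call to $P_j$ in which the evaluation occurs. They are $\mathcal F_j$-measurable, $b_m=u_0$, and $w_j=\mathbb E_jw_0$. Put

$$e=w_0-Tb_0,\quad e_j=\mathbb E_je,\quad\varepsilon=\|e\|_s,\quad\Lambda=D+2^m\varepsilon,\quad\nu=16^{-m},\quad\omega=10\nu\Lambda.$$

The main task is to prove

$$\|b_0-w_0\|_s\le C(2^{-m}D+m^\gamma\varepsilon).\tag{4}$$

Steps 1–3 are valid in every Banach space and for every $s\in(1,2]$, with the corresponding $M$.

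**Step 1.** *The iterates are bounded.* Given $\mathcal F_{j+1}$, the variable $b_j$ runs through $y_1,\dots,y_M$, while $(b_{j+1}+w_j)/2$ runs through $y_2,\dots,y_{M+1}$. Also, $M^{-1/s}\le M^{1/s-1}\le\nu$. So, for every $\mathcal F_{j+1}$-measurable $f$,

$$\|b_j-f\|_s\le\|\tfrac12(b_{j+1}+w_j)-f\|_s+\nu\|b_{j+1}-f\|_s.\tag{5}$$

Let $R=\max\{\|w_0\|_s,\|b_0\|_s,\dots,\|b_m\|_s\}$. Iterating (5) with $f=0$ gives

$$\|b_j\|_s\le2^{j-m}D+(1-2^{j-m})\|w_0\|_s+2\nu R.$$

Since $\|w_0\|_s\le\|b_0\|_s+\varepsilon$, we get $\|w_0\|_s\le\Lambda+2^{m+1}\nu R$. Hence $R\le\Lambda+(2^{m+1}+2)\nu R$, and $R\le2\Lambda$.

Next, put

$$\beta_j=\mathbb E_{j+1}b_j-\tfrac12(b_{j+1}+w_{j+1})=(b_{j+1}-v_M)/(2M).$$

Then

$$\|\beta_j\|_s\le\tfrac12M^{1/s-1}\|b_{j+1}-w_j\|_s\le2\nu\Lambda.\tag{6}$$

**Step 2.** *The residual splits into scales.* Define

$$g_j=2^{-j}(b_j-w_j),\qquad d_j=g_j-\mathbb E_{j+1}g_j,$$
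$$V_j=2^{-j}\big(\|b_j-\mathbb E_{j+1}b_j\|_s+\|w_j-w_{j+1}\|_s\big).$$

Then $d_{m-1},\dots,d_0$ are martingale differences, and $\|d_j\|_s\le V_j$. We have $\mathbb E_{j+1}g_j=g_{j+1}+2^{-j}\beta_j$ and $\|g_m\|\le3\cdot2^{-m}\Lambda$. By (6),

$$\|g_0\|_s\le4\cdot2^{-m}\Lambda+\Big\|\sum_{j<m}d_j\Big\|_s.\tag{7}$$

**Step 3.** *Comparison with a constant error.* Fix $0\le i<j\le m$. Let $x'$ be the fixed point of $x\mapsto2^{-j}b_j+(1-2^{-j})(Tx+e_j)$, and put

$$w'=Tx'+e_j,\qquad b'_l=w'+2^l(x'-w')\quad(0\le l\le j),\qquad Z=\|w_i-w'\|_s.$$

The primed variables are $\mathcal F_j$-measurable, and

$$b'_0=x',\qquad b'_j=b_j,\qquad b'_l=\tfrac12(b'_{l+1}+w').$$

From $\|w'\|\le\|x'\|+\|e_j\|$ we get $\|w'\|\le\|b_j\|+2^j\|e_j\|$. Thus $\|w'\|_s\le3\Lambda$ and $\|b'_l\|_s\le3\Lambda$.

For $i\le l\le j$, we have $\|w_l-w'\|_s\le Z$, because $w_l-w'=\mathbb E_l(w_i-w')$. Apply (5) at level $l$ with $f=b'_l$, and descend from $l=j$. This yields

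$$\|b_l-b'_l\|_s\le(1-2^{l-j})Z+\omega,\qquad i\le l\le j.\tag{8}$$

The operator $I-\mathbb E_j$ has norm at most $2$ and annihilates $b'_{j-1}$ and $w'$. Therefore

$$V_{j-1}\le6\cdot2^{-j}Z+2\omega.\tag{9}$$

For $i=0$, nonexpansiveness gives $Z\le\|b_0-x'\|_s+2\varepsilon$. By (8), $2^{-j}Z\le2\varepsilon+\omega$, so

$$V_{j-1}\le12\varepsilon+8\omega.\tag{10}$$

Since $m\omega\le C2^{-m}\Lambda$, the estimates (7) and (10) prove (4) for the class $(1,\infty)$. In Steps 4 and 5, we assume that $s=p>1$.

**Step 4.** *Fast scales have little influence on slow scales.* Put $\varepsilon_l=\|e_l-e_{l+1}\|_p$ and $W_l=V_l+\varepsilon_l$. We claim that, for $0\le i<j\le m$,

$$V_{j-1}^p\le C\Big(\|e_i-e_j\|_p^p+\sum_{l<i}2^{-(p-1)(j-l)}W_l^p+\nu\Lambda^p\Big).\tag{11}$$

Keep the notation of Step 3, and define, for $0\le l\le j$,

$$\xi_l=b_l-b'_l+(2^l-1)(e_l-e_j),\qquad\zeta_l=w_l-w'-(e_l-e_j).$$

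Both have $L^p$ norm at most $7\Lambda$. Since $\xi_0=b_0-x'$, $\zeta_0=Tb_0-Tx'$ and $\zeta_l=\mathbb E_l\zeta_0$, we have

$$\|\zeta_l\|_p\le\|\zeta_0\|_p\le\|\xi_0\|_p.\tag{12}$$

For $l<j$, substitution gives

$$\mathbb E_{l+1}\xi_l=\tfrac12(\xi_{l+1}+\zeta_{l+1})+\beta_l,\qquad\|\xi_l-\mathbb E_{l+1}\xi_l\|_p\le2^lW_l.$$

By Lemma 2.2(i), (6), (12) and convexity,

$$\|\xi_l\|_p^p\le\tfrac12\|\xi_{l+1}\|_p^p+\tfrac12\|\zeta_0\|_p^p+C2^{lp}W_l^p+C\nu\Lambda^p.$$

Iterating over $l=0,\dots,i-1$, we obtain

$$\|\xi_0\|_p^p\le2^{-i}\|\xi_i\|_p^p+(1-2^{-i})\|\zeta_0\|_p^p+Q,\qquad Q=C\sum_{l<i}2^{l(p-1)}W_l^p+C\nu\Lambda^p.$$

In view of (12), this implies

$$\|\zeta_i\|_p^p\le\|\xi_i\|_p^p+2^iQ.\tag{13}$$

Put $\Delta=\|e_i-e_j\|_p$ and $t=2^{i-j}$. Then $Z\le\|\zeta_i\|_p+\Delta$, and (8) gives

$$\|\xi_i\|_p\le(1-t)\|\zeta_i\|_p+t\,2^j(\Delta+\omega).$$

Raise this to the power $p$, use convexity, and insert the result in (13). We find

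$$\|\zeta_i\|_p^p\le2^{jp}(\Delta+\omega)^p+2^jQ.$$

Together with (9) and $Z\le\|\zeta_i\|_p+\Delta$, this proves (11).

**Step 5.** *Summation over the scales.* For an integer $G\ge1$, take $i=\max\{0,j-G\}$ in (11) and sum over $j$. With $C$ independent of $G$,

$$\sum_{l<m}V_l^p\le CG^p\sum_{l<m}\varepsilon_l^p+C2^{-(p-1)G}\sum_{l<m}(V_l^p+\varepsilon_l^p)+Cm\nu\Lambda^p.$$

Fix $G$ so that $C2^{-(p-1)G}\le1/2$, and note that $m\nu\le2^{-mp}$. Hölder's inequality and Lemma 2.2(ii) give

$$\sum_{l<m}\varepsilon_l^p\le m^{1-p/q}\,\mathbb E\Big(\sum_{l<m}\|e_l-e_{l+1}\|^q\Big)^{p/q}\le Cm^{\gamma p}\varepsilon^p.$$

Thus $\sum V_l^p\le C(m^\gamma\varepsilon+2^{-m}\Lambda)^p$. Now (7) and Lemma 2.2(i) prove (4).

**Step 6.** *The error model.* We may assume that $\sigma\le1/2$. By (E), $\varepsilon\le\delta+\sigma(\|g_0\|_s+\varepsilon)$, so $\varepsilon\le2\delta+2\sigma\|g_0\|_s$. If $\sigma m^\gamma$ is small enough, (4) gives

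$$\|g_0\|_s\le C(2^{-m}D+m^\gamma\delta).$$

Finally, $\|v-\tilde Tv\|\le\|g_0\|_s$, and (E) gives $\|v-Tv\|\le2(\|v-\tilde Tv\|+\delta)$. □

**Corollary 3.1.** Let $X$ be of class $(p,q)$. With a suitable depth, Algorithm (II) has the following properties.

(i) If $\sigma=0$ and $0<\delta\le D/2$, then $\|v-Tv\|\le C\delta\log^\gamma(D/\delta)$.

(ii) If $\delta=0$, $\gamma>0$ and $0<\sigma\le c$, then $\|v-Tv\|\le CD\exp(-c\sigma^{-1/\gamma})$.

(iii) If $\delta=0$, $T$ is a $(1-2^{-m})$-contraction and $\sigma\le cm^{-\gamma}$, then repeated runs, each started at the previous output, converge in norm to the fixed point.

*Proof.* For (i), take the depth $\lceil\log_2(D/\delta)\rceil$. For (ii), take the largest depth allowed by Theorem 3.2. For (iii), take the depth $m+m_0$, where $C2^{-m_0}\le1/2$. If $z$ is the fixed point, then $\|v-z\|\le2^m\|v-Tv\|\le\frac12\|u_0-z\|$. □

## 4. Lower Bounds for Linear-Span Methods

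We now trap all linear-span methods in a subspace on which the residual is large everywhere.

**Theorem 4.1.** For every class $(p,q)$ with $\gamma>0$, there are a separable space $X_{p,q}$ of that class and a closed subspace $Y$ with the following property. For all $m\ge1$ and $\delta>0$, there are mappings $T,\tilde T:X_{p,q}\to X_{p,q}$ such that:

(i) $T$ is a $(1-2^{-m})$-contraction whose fixed point has norm at most $2^m\delta$;

(ii) $\|\tilde Tx-Tx\|\le\delta$ for all $x$, and $\tilde T(Y)\subset Y$;

(iii) for all $y\in Y$, both $\|y-Ty\|$ and $\|y-\tilde Ty\|$ are at least $c_1m^\gamma\delta$.

Here $c_1>0$ is an absolute constant.

*Proof.* **Step 1.** *The space.* For a finitely supported real sequence $f=(s_j,t_j)_{j\ge1}$, put

$$N_0(f)=\sup_j\Big(|s_j|+|t_j|+\tfrac14\sum_{i<j}|t_i|\Big).$$

Let $\theta=1-\gamma$. If $(p,q)=(1,\infty)$, put $N=N_0$. Otherwise let $r=\theta q>1$, so that $\theta/r=1/q$ and $1-\theta+\theta/r=1/p$. Let $N$ be the Calderón product norm (Ref. 14),

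$$N(f)=\inf\{N_0(g)^{1-\theta}\|h\|_{\ell^r}^\theta:\ g,h\ge0,\ |f|\le g^{1-\theta}h^\theta\}.$$

In both cases, $N$ is a lattice norm in which the unit vectors have norm $1$. Let $X_{p,q}$ be the completion of the finitely supported sequences $(x_j,u_j)\in\ell^2\times\ell^2$ under the norm $N\big((|x_j|,|u_j|)_j\big)$.

For $p>1$, we verify the hypotheses of Lemma 2.4. Given $f_k\ge0$ and $n_k>N(f_k)$, choose $f_k\le g_k^{1-\theta}h_k^\theta$ with $N_0(g_k)\le n_k^p$ and $\|h_k\|_{\ell^r}^r\le n_k^p$. By Hölder's inequality,

$$\Big(\sum f_k^p\Big)^{1/p}\le\Big(\sum g_k\Big)^{1-\theta}\Big(\sum h_k^r\Big)^{\theta/r}.$$

The left side therefore has norm at most $(\sum n_k^p)^{1/p}$.

Next, suppose that $f=(\sum f_k^q)^{1/q}\le g^{1-\theta}h^\theta$. Put $h_k=h(f_k/f)^{1/\theta}$, with $0/0=0$. Then $f_k\le g^{1-\theta}h_k^\theta$ and $\sum h_k^r\le h^r$. Hence

$$\sum N(f_k)^q\le\big(N_0(g)^{1-\theta}\|h\|_{\ell^r}^\theta\big)^q.$$

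So $N$ is $p$-convex and $q$-concave with constants $1$. The same holds for $\ell^2$, and hence for $X_{p,q}$. Lemma 2.4 applies.

**Step 2.** *A positive contraction.* Put $\lambda_j=2^{j-m}$ for $j\le m$, and $k=1-2^{-m}=1-\lambda_1/2$. Define

$$(Af)_j=\big((1-\lambda_j)s_j,\ (1-\lambda_j)t_j+\tfrac13\lambda_js_j\big)\quad(j\le m),\qquad(Af)_j=0\quad(j>m).$$

We claim that $N(Af)\le kN(f)$.

First, let $f\ge0$ with $N_0(f)=1$, and put $R_j=1-\frac14\sum_{i<j}t_i$. Then $s_j+t_j\le R_j$, so $R_{j+1}\ge\frac34R_j$. It follows that $s_i\le(4/3)^{j-i}R_j$ for $i<j$, and

$$\sum_{i<j}\lambda_is_i\le\lambda_jR_j\sum_{l\ge1}(2/3)^l=2\lambda_jR_j,\qquad j\le m.$$

For $j\le m$, the $j$th expression in the definition of $N_0(Af)$ is thus at most

$$(1-\tfrac23\lambda_j)R_j+(1-\lambda_1)(1-R_j)+\tfrac16\lambda_jR_j\le k.$$

The expressions with $j>m$ do not exceed the one with $j=m$. So $A$ has norm at most $k$ for $N_0$.

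On $\ell^r$, the $j$th block of $A$ has norm at most $1-\frac23\lambda_j\le k$. Since $A$ has nonnegative entries, Hölder's inequality gives $A(g^{1-\theta}h^\theta)\le(Ag)^{1-\theta}(Ah)^\theta$. The claim follows.

**Step 3.** *The mappings.* Take $\Phi$, $L$, $c_0$ from Lemma 2.3, and put $\varphi_j(x)=\Phi(\lambda_jx/(3L))$. For $j\le m$, define

$$T(x,u)_j=\big((1-\lambda_j)x_j,\ (1-\lambda_j)u_j+\varphi_j(x_j)\big),$$
$$\tilde T(x,u)_j=T(x,u)_j+\big(3L\varphi_j(x_j),\,0\big).$$

Let all later blocks of both mappings be zero, and put

$$Y=\{(x,u):x_j=3Lu_j\text{ for all }j\}.$$

Then $\tilde T(Y)\subset Y$. Since $\varphi_j$ is $\lambda_j/3$-Lipschitzian, Step 2 shows that $T$ is a $k$-contraction. Its fixed point has blocks $(0,\Phi(0)/\lambda_j)$ for $j\le m$, so its norm is at most $2^m$.

**Step 4.** *The errors are small and the residuals are large.* Let $\mathbf 1$ be the indicator of $\{1,\dots,m\}$. We claim that

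$$N(\mathbf 1,0)\le m^{1/q},\qquad N(0,\mathbf 1)\ge m^{1/p}/4.\tag{14}$$

This is immediate when $N=N_0$. Otherwise, the first inequality follows by taking $g=h=(\mathbf 1,0)$. If $(0,\mathbf 1)\le g^{1-\theta}h^\theta$, summation over these $m$ coordinates gives

$$m\le(4N_0(g))^{1-\theta}\big(m^{1-1/r}\|h\|_{\ell^r}\big)^\theta,$$

which proves the second.

By (14), $\|\tilde Tx-Tx\|\le3Lm^{1/q}$ for all $x$. If $y\in Y$ and $j\le m$, the $j$th blocks of $y-Ty$ and $y-\tilde Ty$ both have the second component

$$\lambda_ju_j-\Phi(\lambda_ju_j),$$

whose norm is at least $c_0$. By (14), both residuals are at least $c_0m^{1/p}/4$.

Finally, replace $T$ and $\tilde T$ by $\alpha T(\cdot/\alpha)$ and $\alpha\tilde T(\cdot/\alpha)$, where $\alpha=\delta/(3Lm^{1/q})$. This proves the theorem with $c_1=c_0/(12L)$. □

**Corollary 4.1.** Let $\gamma>0$, $X=X_{p,q}$, $u_0=0$ and $D>0$. In each case below, there are a contraction $T$ with a fixed point of norm at most $D$, and evaluations satisfying (E), such that the conclusion holds for every point $v$ produced by any linear-span method.

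(i) If $\sigma=0$ and $0<\delta\le D/2$, then $\|v-Tv\|\ge c\delta\log^\gamma(D/\delta)$.

(ii) If $\delta=0$ and $0<\sigma\le1$, then $\|v-Tv\|\ge D\exp(-C\sigma^{-1/\gamma})$.

(iii) If $\delta=0$ and $\sigma\ge m^{-\gamma}/c_1$, then $T$ can be chosen as a $(1-2^{-m})$-contraction, and $v$ lies in a fixed closed subspace that does not contain its fixed point.

*Proof.* By induction, a linear-span method that receives the values of $\tilde T$ stays in $Y$. For (i), take $m=\lfloor\log_2(D/\delta)\rfloor$ in Theorem 4.1.

For (iii), apply that theorem with $2^{-m}D$ in place of $\delta$. On $Y$,

$$\|\tilde Ty-Ty\|\le2^{-m}D\le\sigma\|y-Ty\|,$$

so (E) holds with $\delta=0$, and $Y$ contains no fixed point. For (ii), use the same inequality with $m=\lceil(c_1\sigma)^{-1/\gamma}\rceil$. □

## 5. Applications to Variational Inequalities and Roughly Contractive Mappings

Let $X$ be uniformly smooth, with duality mapping $J$. Suppose that $I-\mu F$ is a $(1-\tau)$-contraction on $X$ for some $\mu>0$ and $\tau\in(0,1]$. In the Hilbert setting of Section 1, this holds for $0<\mu<2\eta/\kappa^2$.

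For $0<\lambda\le1$, the mapping $S_\lambda=(I-\lambda\mu F)T$ is a $(1-\lambda\tau)$-contraction. Let $y_\lambda$ be its fixed point. Xu's theorem (Ref. 15, Theorem 4.1), applied to the contraction $(I-\mu F)T$, states that as $\lambda\to0$, the points $y_\lambda$ converge in norm to the solution $u^*\in \mathrm{Fix}(T)$ of

$$\langle F(u^*),J(v-u^*)\rangle\ge0\qquad\forall v\in \mathrm{Fix}(T).$$

A test on the iterates can replace all knowledge of the errors, provided that the relative errors vanish. A different feedback rule, for exact evaluations, is studied in Ref. 16.

**Theorem 5.1.** (a) Suppose that $F$ is exact and that the $n$th evaluation satisfies (E) with $\delta=0$ and $\sigma=\sigma_n\to0$, at an arbitrary and unknown rate. Starting with $l=1$, compute

$$u_{n+1}=\tilde Tu_n-l^{-1}\mu F(\tilde Tu_n).$$

Whenever $\|u_{n+1}-u_n\|\le l^{-2}$, record $v_l=u_n$ and increase $l$ by one. Then every $v_l$ is defined, and $v_l\to u^*$ in norm.

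(b) Let $p>1$, $\gamma>0$, $X=X_{p,q}$, $F=I$ and $u_0=0$. For every fixed $\sigma>0$, there are a contraction $T$ and evaluations satisfying (E) with $\delta=0$ for which no linear-span method has a subsequence converging weakly to $u^*$.

*Proof.* (a) Put $\lambda=1/l$. We have

$$\|u_{n+1}-S_\lambda u_n\|\le\sigma_n\|u_n-Tu_n\|\le\sigma_n\big(2\|u_n-y_\lambda\|+\|y_\lambda-Ty_\lambda\|\big).$$

If $l$ stayed fixed, this would force $u_n\to y_\lambda$. So the test is eventually passed.

When it is passed, put $\rho=\|v_l-S_\lambda v_l\|$, so that $\|v_l-y_\lambda\|\le\rho/(\lambda\tau)$. Since $\mu F$ is $2$-Lipschitzian and $\{y_{1/l}\}$ is bounded,

$$\|v_l-Tv_l\|\le\rho+\lambda\mu\|F(Tv_l)\|\le(1+2/\tau)\rho+C\lambda.$$

Hence $\rho\le\lambda^2+\sigma_n\big((1+2/\tau)\rho+C\lambda\big)$. As $l\to\infty$, this gives $\rho=o(\lambda)$, and therefore $\|v_l-y_\lambda\|\to0$.

(b) Apply Corollary 4.1(iii) with $m$ large. A closed subspace is weakly closed. □

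Our second application is an existence theorem. Let $K\subset X$ be nonempty and convex, and let $S:K\to K$ satisfy

$$\|Sx-Sy\|\le k\|x-y\|+\delta,\qquad k=1-2^{-m},\quad m\ge1,\quad\delta>0.\tag{15}$$

Such mappings are called roughly contractive. Iteration gives $\inf_K\|x-Sx\|\le2^m\delta$. For closed convex sets in finite dimension, Phu (Ref. 17) obtained a bound of order $\delta$. In infinite dimension, the correct order lies strictly between these two.

**Theorem 5.2.** Under (15), $\inf_K\|x-Sx\|\le24m\delta$. If $X$ is $p$-uniformly smooth, then $\inf_K\|x-Sx\|\le Cm^{1/p}\delta$, where $C$ depends only on $p$ and the modulus of smoothness. The order $m\delta$ is optimal over all Banach spaces, and the order $\sqrt m\,\delta$ is optimal in $\ell^2$.

*Proof.* Embed $X$ isometrically in some $\ell^\infty(\Gamma)$, and define coordinatewise

$$Tx=\inf_{y\in K}\big(Sy+k\|x-y\|\mathbf 1_\Gamma\big).$$

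By (15), $T$ is a well-defined $k$-contraction of $\ell^\infty(\Gamma)$, and $\|Tx-Sx\|\le\delta$ on $K$. Iterating $S$ gives a point $u_0\in K$ within distance $D=2^{m+1}\delta$ of the fixed point of $T$. With $\tilde T=S$, both algorithms of Section 3 remain in $K$.

The first bound now follows from (2). For the second, run Algorithm (II) with $s=p$. By (10), $\|d_j\|_p\le C\delta$. Since the $d_j$ take values in $X$, Lemma 2.2(i) and (7) give $\|b_0-Sb_0\|_p\le Cm^{1/p}\delta$.

The restriction $\tilde T|_Y$ in Theorem 4.1, with $(p,q)=(1,\infty)$, satisfies (15) with $2\delta$ in place of $\delta$. This proves that the first order is optimal.

For the Hilbert case, let $\lambda_j=2^{j-m}$, and define on the Hilbert sum $(\ell^2)^m$

$$(Su)_j=(1-\lambda_j)u_j+\Phi(\lambda_ju_j).$$

Then $\|u-Su\|\ge c_0\sqrt m$ for all $u$. Put $h_j=|u_j-u'_j|$ and $h=\|u-u'\|>0$. If $\lambda_jh_j\ge4$, then $|(Su-Su')_j|\le(1-\lambda_j)h_j+2\le kh_j$. Otherwise,

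$$|(Su-Su')_j|^2\le(k+L\lambda_j)^2h_j^2\le k^2h_j^2+3L^2\min\{\lambda_jh^2,\,16/\lambda_j\}.$$

Splitting at $\lambda_j=4/h$ shows that these minima sum to at most $16h$. Thus

$$\|Su-Su'\|^2\le k^2h^2+48L^2h\le(kh+48L^2)^2.$$

So (15) holds with $\delta=48L^2$, and rescaling gives every $\delta>0$. □
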